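\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Fractional and Mixed Activation Functions Improve the Jackson Rate of Shallow Networks: A Sharp Logarithmic Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden layer of $n$ smooth neurons approximates functions of $d$ variables and smoothness $r$ at the Jackson rate $n^{-r/d}$. We show that fractional and mixed activation functions can beat this rate. The elementary activations $(1+t^2)^{-1/4}\cos P(t)$, with a trainable quadratic polynomial $P$, attain the rate $(n\log n)^{-r/d}$ in $L^2$ for all $r$ and $d$. In the uniform norm they attain it up to an arbitrarily small power of $\log n$. We also prove that no faster rate is possible, with no restriction on the weights, even if each neuron selects its activation among all solutions of linear differential equations with polynomial coefficients of bounded order and degree. This class contains the activations above, all positive fractional powers, the error function and GELU. The upper bound rests on a Riesz product in the time--frequency plane, and the lower bound on recurrences for moments.
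\end{abstract}

\tableofcontents

\section{Introduction}

Jackson-type inequalities measure the efficiency of a neural network by the smoothness of its target. For one hidden layer and a smooth non-polynomial activation, the benchmark is Mhaskar's rate $n^{-r/d}$ \cite{Mhaskar,Pinkus}. It cannot be improved if the parameters depend continuously on the target \cite{DHM}, and it has recently been reached with prescribed hidden parameters \cite{FuWang,LiMaoXu}. Faster rates are known for deep networks, where a logarithm can be gained \cite{Nagler}, and for shallow networks whose activation is built to contain a dense set of functions \cite{MaiorovPinkus,Geuchen}. In the other direction, Maiorov and Meir \cite{MaiorovMeir} proved the lower bound $(n\log n)^{-r/d}$ for logistic and piecewise polynomial activations, and Goebbels \cite{Goebbels} treated further univariate cases. For activations such as the error function or GELU, the general dimension bound of \cite{KM} only excludes rates faster than $n^{-4r/d}$.

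Dos Santos and Sales \cite{SantosSales} proposed that fractional and mixed activations give faster convergence. They introduced $\phi(x)=(1+q^{A\theta|x|^\alpha})^{-1}$ and the kernel $W(x)=\frac12(\phi(x+1)-\phi(x-1))$. This kernel is odd, so it does not have integral one, and we use none of the estimates stated there. It does suggest a mechanism. For $\alpha=1/2$ and $\theta\to0$, the function $W/\theta$ tends to a multiple of $|x+1|^{1/2}-|x-1|^{1/2}$. This limit decays like $|x|^{-1/2}$, so it has comparable energy at all large dyadic scales. One neuron with such an envelope can work at about $\log n$ scales at once.

We prove that a smooth envelope with this decay, mixed with an oscillatory factor, improves the rate to $(n\log n)^{-r/d}$. We then prove that this is the best possible rate for arbitrary mixtures of \emph{holonomic} activations, those that solve linear differential equations with polynomial coefficients. To our knowledge, this is the first holonomic family shown to beat Mhaskar's rate with one hidden layer, and the first lower bound with the correct exponent for the whole class.

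Our Riesz product adapts the one used by Hal\'asz \cite{Halasz} in discrepancy theory and by Temlyakov \cite{Temlyakov} for Talagrand's small ball inequality \cite{Talagrand}. We pass to $d$ variables by Radon inversion and sampling from a convex hull, as in \cite{MaoSiegelXu}. The lower bound combines Maiorov's method of testing ridge functions against polynomials \cite{Maiorov} with the moment recurrences of holonomic functions, for which see Batenkov \cite{Batenkov}.

\section{Mathematical Background}

Let $\Omega$ be the unit ball of $\R^d$, $d\ge1$. For a family $\cA$ of activations, set
\begin{equation}
\Sigma_n(\cA)=\Big\{\sum_{i=1}^n c_i\sigma_i(w_i\cdot x+b_i):\ \sigma_i\in\cA,\ w_i\in\R^d,\ b_i,c_i\in\R\Big\}.
\end{equation}
Let $E_n(f;\cA)_p$ be the distance in $L^p(\Omega)$ from a real function $f$ to $\Sigma_n(\cA)$. We write $W^{r,p}$ for the Sobolev spaces, $H^r=W^{r,2}$, and $\omega_r(f,t)_p$ for the $r$-th modulus of smoothness on $\Omega$.

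The \emph{mixed fractional family} is
\begin{equation}
\cM=\{K(t)\cos P(t):\ P\in\R[t],\ \deg P\le2\},\qquad K(t)=(1+t^2)^{-1/4}.
\end{equation}
For $k\ge1$, the \emph{holonomic class} $\cH_k$ consists of the locally bounded measurable functions $\sigma:\R\to\R$ that satisfy, in the sense of distributions, some equation
\begin{equation}\label{eq:ode}
\mathcal L\sigma=0,\qquad \mathcal L=\sum_{i,j=0}^k a_{ij}\,t^i\frac{d^j}{dt^j}\ne0,\qquad a_{ij}\in\R.
\end{equation}
The coefficients may depend on $\sigma$. Appendix \ref{app:examples} gives examples and shows that $\cM\subset\cH_7$.

Put $e(t)=e^{2\pi it}$ and $\hat u(\xi)=\int u(x)e(-\xi\cdot x)\,dx$. The \emph{spectrum} of $u$ is the support of $\hat u$. For a function $u$ on $\R$, put $u_\gamma(x)=u(x)e(-\gamma x^2)$. Our complex neurons are
\begin{equation}
\psi_{b,\gamma,\xi}(x)=K(x-b)\,e(-\gamma x^2-\xi x),\qquad b,\xi\in\R,\quad 0\le\gamma\le1.
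\end{equation}
Fix a smooth even real function $\beta$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\Pi_{\eta,R}$ be the Fourier multiplier with symbol $\beta((\xi-\eta)/R)$. For a Schwartz function $y$ on $\R$, define
\begin{equation}
\|y\|_*=\sup_{b,\gamma,\xi}\Big|\int y\,\psi_{b,\gamma,\xi}\,dx\Big|,\qquad
[y]_R=\frac1R\sup_{a,\eta\in\R}\|\Pi_{\eta,R}\,y\|_{L^2(a,a+R)}.
\end{equation}
Thus $[y]_R^2$ measures the largest energy density of $y$ on a time--frequency square of side $R$. Both seminorms are invariant under translations and modulations. By Minkowski's inequality, each of them satisfies
\begin{equation}\label{eq:inv}
\|a*y\|\le\|a\|_1\|y\|,\qquad \|ay\|\le\|\hat a\|_1\|y\|
\end{equation}
for every Schwartz function $a$.

Besides standard facts on Sobolev spaces and polynomial approximation, we use the following results.
\begin{itemize}
\item[(F1)] (Maurey; see \cite[Lemma 1]{Barron}.) Let $v$ lie in the closed convex hull of a set of vectors of norm at most $A$ in a Hilbert space. Then some convex combination of $n$ of these vectors is within $2A/\sqrt n$ of $v$.
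\item[(F2)] (\cite{JohnenScherer}.) For $f\in L^p(\Omega)$, continuous if $p=\infty$, and $0<t\le1$, there is $h\in W^{r,p}(\Omega)$ with $\|f-h\|_p+t^r|h|_{W^{r,p}}\le C\omega_r(f,t)_p$.
\item[(F3)] (\cite{Mhaskar}, \cite[proof of Theorem 6.8]{Pinkus}.) Since $K$ is smooth and not a polynomial, all polynomials of degree less than $r$ lie in the uniform closure of $\Sigma_{n_1}(\{K\})$ on $\Omega$, for some $n_1=n_1(d,r)$.
\item[(F4)] (\cite{DeVoreTemlyakov}.) If $s>d/2$, a function $u\in H^s$ on the $d$-dimensional torus can be approximated uniformly within $Cn^{-s/d}\|u\|_{H^s}$ by a trigonometric polynomial with $n$ terms.
\item[(F5)] (\cite{Warren}, in the form of \cite[Theorem 8.3]{AnthonyBartlett}.) Let $Q_1,\dots,Q_m$ be real polynomials of degree at most $\Delta$ in $V\le m$ variables. Then the vector $(\mathbf 1_{\{Q_j>0\}})_{j\le m}$ takes at most $2(6\Delta m/V)^V$ values.
\end{itemize}

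\section{Main Results}

\subsection{A Logarithmic Correlation Inequality}

We first show that every signal correlates with some neuron by a logarithmic factor more than its energy density predicts. We need the following lemma, which says that a random quadratic phase spreads out a signal that is not concentrated. It is proved in Appendix \ref{app:fourth}.

\begin{lemma}[Fourth Moment]\label{lem:fourth}
There is an absolute constant $\rho_0\ge1$ with the following property. If $\rho\ge\rho_0$, $\ell\ge\rho^3$, and $u$ is smooth and supported in an interval of length $3\ell$, then
\begin{equation}
\int_0^1\|\widehat{u_\gamma}\|_4^4\,d\gamma\le C\ell\,\|u\|_2^2\big([u]_\rho^2+\ell^{-4}\|u\|_2^2\big).
\end{equation}
\end{lemma}

\begin{theorem}[Logarithmic Correlation Inequality]\label{thm:corr}
There is an absolute constant $C$ such that, for every Schwartz function $y$ and every $R>1$,
\begin{equation}\label{eq:corr}
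[y]_R\,\log R\le C\|y\|_*.
\end{equation}
\end{theorem}

\begin{proof}
Let $B\ge32$ be an even integer, to be fixed at the end, and let $R_0=\max(B^4,\rho_0^6)$.

\smallskip
\emph{Step 1: reduction to signals that are not concentrated.}
Suppose that $1<R<R_0$, and put $a(t)=R\hat\beta(Rt)/K(t)$. By \eqref{eq:inv},
\[
|\Pi_{\eta,R}\,y(b)|=\Big|\int y(x)a(x-b)\psi_{b,0,\eta}(x)\,dx\Big|\le\|\hat a\|_1\|y\|_*\le C(R_0)\|y\|_*,
\]
which gives \eqref{eq:corr}. Now let $R\ge R_0$ and $\rho=R^{1/6}$. If $[y]_\rho>6[y]_R$, then $[y]_R\log R\le[y]_\rho\log\rho$, and we replace $R$ by $\rho$. This can happen only finitely often before $R<R_0$. By homogeneity, it remains to treat the case
\[
R\ge R_0,\qquad [y]_R=1,\qquad [y]_\rho\le6.
\]

In the rest of the proof, $c$ and $C$ denote positive constants independent of $B$. After a translation and a modulation of $y$, the function $z=\Pi_{0,R}\,y$ satisfies
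\begin{equation}\label{eq:z}
\int_0^R|z|^2\ge\frac{R^2}2,\qquad \|z\|_{L^2(J)}\le R,\qquad \|z'\|_{L^2(J)}\le CR^2
\end{equation}
for every interval $J$ of length $R$. The last bound follows by differentiating the convolution identity $z=\Pi_{0,2R}\,z$. By \eqref{eq:inv}, we also have $[z]_\rho\le C$ and $\|z\|_*\le C\|y\|_*$.

\smallskip
\emph{Step 2: bounded test functions at each scale.}
Let $\ell_j=RB^{-j}$ and $L=\lfloor\log R/(2\log B)\rfloor$. Then $L\ge2$, and $\ell_j\ge\sqrt R=\rho^3$ for $1\le j\le L$. Let $\cI_j$ be the partition of $[-R,R)$ into intervals of length $\ell_j$.

Fix smooth functions $\chi,\tilde\chi$ with values in $[0,1]$. The first equals $1$ on $[4,5]$ and is supported in $[3,6]$. The second equals $1$ on $[3,6]$ and is supported in $[2,7]$. For $1\le j\le L$ and $I=[a,a+\ell)\in\cI_j$, put
\[
\chi_I(x)=\chi\Big(\frac{x-a}\ell\Big),\qquad \tilde\chi_I(x)=\tilde\chi\Big(\frac{x-a}\ell\Big).
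\]
Let $h_I$ equal $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere. For $\gamma\in[0,1]$, define
\[
Z_I=\widehat{z_\gamma\chi_I},\qquad p_I=\widehat{\tilde\chi_I}*\big(Z_I\mathbf 1_{\{|Z_I|\le B\sqrt\ell\}}\big).
\]
Then $p_I$ is the Fourier transform of an integrable function supported in $[a+2\ell,a+7\ell]$. Let $C_0=\|\widehat{\tilde\chi}\|_1$. Since $Z_I=\widehat{\tilde\chi_I}*Z_I$, and this convolution is a contraction of $L^2$,
\begin{equation}\label{eq:p}
\|p_I\|_\infty\le C_0B\sqrt\ell,\qquad \|p_I\|_2\le\|Z_I\|_2,\qquad \|p_I-Z_I\|_2^2\le\frac{\|Z_I\|_4^4}{B^2\ell}.
\end{equation}
The supports of the functions $\chi_I$, $I\in\cI_j$, lie in $[-2R,2R]$ and have bounded overlap. Hence \eqref{eq:z} and Plancherel's theorem give
\begin{equation}\label{eq:Z}
\sum_{I\in\cI_j}\|Z_I\|_2^2\le CR^2,\qquad \sum_{I\in\cI_j}\|\xi Z_I(\xi)\|_2^2\le CR^4.
\end{equation}
Moreover, $[z\chi_I]_\rho\le C$ by \eqref{eq:inv}, and $\ell^{-4}\|z\chi_I\|_2^2\le C$. Lemma \ref{lem:fourth} therefore gives
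\begin{equation}\label{eq:Z4}
\int_0^1\sum_{I\in\cI_j}\|Z_I\|_4^4\,d\gamma\le C\ell_jR^2.
\end{equation}

We localize in frequency with the Fej\'er weight
\[
\Phi(\xi)=\Big(\frac{\sin(\pi\xi/(BR))}{\pi\xi/(BR)}\Big)^2.
\]
It has integral $BR$ and spectrum in $[-1,1]$, and it satisfies $0\le\Phi\le1$ and $1-\Phi(\xi)\le C|\xi|/(BR)$. From \eqref{eq:p}--\eqref{eq:Z4} we obtain
\begin{equation}\label{eq:close}
\int_0^1\sum_{I\in\cI_j}\|p_I\Phi-Z_I\|_2^2\,d\gamma\le\frac{CR^2}{B^2}.
\end{equation}

\smallskip
\emph{Step 3: the Riesz product.}
Fix $\gamma$. For $(b,\xi,\vartheta)\in X=[-R,R)\times\R\times(\R/\mathbb Z)$, set
\[
r_j=\frac1{C_0B\sqrt{\ell_j}}\sum_{I\in\cI_j}h_I(b)\operatorname{Re}\big(e(\vartheta)p_I(\xi)\big),\qquad
\Psi_j=\prod_{j<i\le L}(1+r_i).
\]
We have $|r_j|\le1$, so $\Psi_j\ge0$. As a function of $b$, each $r_i$ has mean zero on the intervals of $\cI_i$ and is constant on those of $\cI_{i+1}$. Consequently, for all $\xi$ and $\vartheta$,
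\begin{equation}\label{eq:mean}
\text{$\Psi_j$ has mean $1$ on every interval of $\cI_{j+1}$}\qquad(0\le j\le L).
\end{equation}
Let $F(b,\xi)=\int z\,\psi_{b,\gamma,\xi}\,dx$, and define
\[
T=\int_XF\,e(\vartheta)\,\Psi_0\,\Phi,\qquad T_j=\int_XF\,e(\vartheta)\,r_j\Psi_j\,\Phi.
\]
We have $\Psi_0=1+\sum_{j=1}^Lr_j\Psi_j$, and the term $1$ contributes nothing after integration in $\vartheta$. Together with \eqref{eq:mean}, this shows that
\begin{equation}\label{eq:T}
T=\sum_{j=1}^LT_j,\qquad |T|\le2BR^2\|z\|_*.
\end{equation}

\smallskip
\emph{Step 4: separation of the scales.}
Fix $j$ and write $\ell=\ell_j$. For fixed $b$, substitute $\vartheta=\vartheta'+\xi b$, and then fix $\vartheta'$. As a function of $\xi$, the product $Fe(\vartheta)$ is now the Fourier transform of
\[
t\mapsto e(\vartheta')\,z_\gamma(b+t)K(t).
\]
Likewise, $r_i$ is the Fourier transform of an integrable function supported in $\{\ell_i\le|t|\le7\ell_i\}$. Since $1+7\sum_{i>j}\ell_i\le\ell/2$, the integrable function $r_j\Psi_j\Phi$ has spectrum in $\{\ell/2\le|t|\le8\ell\}$. Only the values of $K$ on this set affect $T_j$.

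Let $K_j(t)=K(t)\chi_0(t/\ell)$, where the fixed smooth real function $\chi_0$ equals $1$ for $1/2\le|t|\le8$ and is supported in $\{1/4\le|t|\le9\}$. Then
\begin{equation}\label{eq:Kj}
|K_j|\le C\ell^{-1/2},\qquad |K_j'|\le C\ell^{-3/2},
\end{equation}
and in $T_j$ we may replace $F$ by
\[
F_j(b,\xi)=\int z_\gamma(x)K_j(x-b)e(-\xi x)\,dx.
\]

We return to the variable $\vartheta$ and remove the factor $\Psi_j$. On an interval $I'\in\cI_{j+1}$, the function $r_j$ is constant and $\Psi_j/|I'|$ is a probability density. Any two averages of $F_j$ over $I'$ differ by at most $\int_{I'}|\partial_bF_j|\,db$. Therefore $T_j'=\int_XF_j\,e(\vartheta)\,r_j\Phi$ satisfies
\begin{equation}\label{eq:freeze}
|T_j-T_j'|\le\frac\ell B\,\|\partial_bF_j\|_{L^2(X)}\|r_j\|_{L^2(X)}\le\frac\ell B\cdot\frac{CR}\ell\cdot\frac{CR}B\le\frac{CR^2}{B^2}.
\end{equation}
Here the first norm is bounded by Plancherel's theorem, \eqref{eq:z} and \eqref{eq:Kj}, and the second by \eqref{eq:p} and \eqref{eq:Z}.

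\smallskip
\emph{Step 5: the contribution of one scale.}
For $I\in\cI_j$, put $\kappa_I(x)=\int K_j(x-b)h_I(b)\,db$ and $H_I=\widehat{z_\gamma\kappa_I}$. Integration in $\vartheta$ and $b$ gives
\[
T_j'=\frac1{2C_0B\sqrt\ell}\sum_{I\in\cI_j}\int H_I\,\overline{p_I}\,\Phi\,d\xi.
\]
The function $\kappa_I$ is supported within distance $9\ell$ of $I$, and $|\kappa_I|\le C\sqrt\ell$. Hence $\sum_I\|H_I\|_2^2\le C\ell R^2$.

If $x\in\operatorname{supp}\chi_I$ and $b\in I=[a,a+\ell)$, then $x-b\in[2\ell,6\ell]$. On this range $K_j=K$ and $-K'\ge c\ell^{-3/2}$. Thus
\[
\kappa_I(x)=\int_a^{a+\ell/2}\big(K(x-b-\ell/2)-K(x-b)\big)\,db\ge c\sqrt\ell\qquad(x\in\operatorname{supp}\chi_I).
\]
Since $\sum_I\chi_I\ge1$ on $[0,R]$, it follows that
\[
\sum_I\int H_I\overline{Z_I}\,d\xi=\sum_I\int|z|^2\kappa_I\chi_I\,dx\ge c\sqrt\ell\,R^2.
\]
We replace $Z_I$ by $p_I\Phi$, using \eqref{eq:close} and the Cauchy--Schwarz inequality. Together with \eqref{eq:freeze}, this gives
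\begin{equation}
\int_0^1\operatorname{Re}T_j\,d\gamma\ge\frac{R^2}B\Big(c-\frac CB\Big).
\end{equation}
The scale $\ell$ has cancelled, because $K$ decays like $|t|^{-1/2}$.

Fix $B$ so large that $C/B\le c/2$. Summing over $j$ and using \eqref{eq:T}, we get $\|z\|_*\ge cL/(4B^2)$. Since $L\ge\log R/(4\log B)$, this proves \eqref{eq:corr}.
\end{proof}

\subsection{Jackson-Type Inequalities}

To reach all orders of smoothness we must control the frequencies of the neurons. The next lemma is deduced from Theorem \ref{thm:corr} in Appendix \ref{app:local}.

\begin{lemma}[Frequency Control]\label{lem:local}
Let $s\in\mathbb N$ and $N\ge2$. Let $y$ be a distribution supported in $[-N,N]$, and let $v\in L^2(\R)$ have spectrum in $[-N,N]$. Then
\begin{equation}
|\langle y,v\rangle|\le C_s\frac N{\log N}\,\|v\|_2\,\sup_{b,\gamma,\xi}\frac{|\langle y,\psi_{b,\gamma,\xi}\rangle|}{(1+|\xi|/N)^s}.
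\end{equation}
\end{lemma}

\begin{theorem}[Jackson Inequality with a Logarithmic Gain]\label{thm:jackson}
Let $r\in\mathbb N$. For $f\in H^r(\Omega)$ and $n\ge2$ there is $g\in\Sigma_n(\cM)$ such that
\begin{equation}\label{eq:sob}
\|f-g\|_{H^j(\Omega)}\le C(n\log n)^{-(r-j)/d}\|f\|_{H^r(\Omega)},\qquad j=0,\dots,r.
\end{equation}
Moreover, for $f\in L^2(\Omega)$ and $n\ge n_0$,
\begin{equation}\label{eq:jackson}
E_n(f;\cM)_2\le C\,\omega_r\big(f,(n\log n)^{-1/d}\big)_2.
\end{equation}
The constants $C$ and $n_0$ depend only on $d$ and $r$.
\end{theorem}

\begin{proof}
Let $s=r+1$, and give the complex space $H^s(\Omega)$ the Hilbert norms
\[
\|u\|_{(m)}^2=\|u\|_{L^2(\Omega)}^2+m^{-2s}\|u\|_{H^s(\Omega)}^2.
\]
We use complex multiples of the neurons $\psi_{b,\gamma,\xi}(w\cdot x)$. The real part of each lies in $\Sigma_1(\cM)$, so it suffices to take real parts at the end.

\smallskip
\emph{Step 1: band-limited targets.}
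Let $m\ge4$ and $N=\sqrt m$, and let $v\in L^2(\R^d)$ have spectrum in the ball of radius $m$. Fourier inversion in polar coordinates gives
\[
v(x)=\int_{S^{d-1}}v^\nu(N\nu\cdot x)\,d\nu,\qquad v^\nu(t)=\int_0^m\hat v(\tau\nu)\tau^{d-1}e(\tau t/N)\,d\tau.
\]
Each $v^\nu$ has spectrum in $[0,N]$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\int_{S^{d-1}}\|v^\nu\|_2\,d\nu\le CN^{1/2}m^{(d-1)/2}\|v\|_2.
\]

Let $\mathcal D$ be the set of unimodular multiples of the functions $(1+|\xi|/N)^{-s}\psi_{b,\gamma,\xi}(N\nu\cdot x)$. For $|t|\le N$ and $j\le s$ we have $|\psi^{(j)}_{b,\gamma,\xi}(t)|\le C(N+|\xi|)^jK(t-b)$. Also $\int_{-N}^NK(t-b)^2\,dt\le C\log N$ for all $b$. Hence
\begin{equation}\label{eq:atom}
\|\psi\|_{(m)}\le C\Big(\frac{\log N}N\Big)^{1/2}\qquad(\psi\in\mathcal D).
\end{equation}
Let $\lambda$ be a continuous linear functional on $H^s(\Omega)$. For each $\nu$, the map $u\mapsto\lambda(u(N\nu\cdot x))$ is a distribution supported in $[-N,N]$. Lemma \ref{lem:local} and integration in $\nu$ give
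\[
|\lambda(v)|\le A\sup_{\psi\in\mathcal D}|\lambda(\psi)|,\qquad A=\frac{CN^{3/2}m^{(d-1)/2}}{\log N}\|v\|_2.
\]
By the Hahn--Banach theorem, $v|_\Omega$ lies in the closed convex hull of $A\mathcal D$. By (F1) and \eqref{eq:atom}, for every $n'\ge1$ there is a network $g$ with $n'$ neurons such that
\begin{equation}\label{eq:onestep}
\|v-g\|_{(m)}\le C\Big(\frac{m^d}{n'\log m}\Big)^{1/2}\|v\|_2.
\end{equation}

\smallskip
\emph{Step 2: correction of the residuals.}
Assume that $\|f\|_{H^r(\Omega)}=1$, and extend $f$ to $H^r(\R^d)$ with comparable norm. Let $m_i=\Gamma^i$, where $\Gamma\ge4$ will be fixed. For $i\ge1$, let $f_i$ be the part of $f$ with frequencies $|\xi|\le m_i$, and put $f_0=g_0=0$. We construct networks $g_i$ with
\begin{equation}\label{eq:ind}
\|f_i-g_i\|_{(m_i)}\le m_i^{-r}.
\end{equation}

Given $g_i$, extend $f_i-g_i$ from $\Omega$ to a function $U$ on $\R^d$, using an extension operator bounded on both $L^2$ and $H^s$. Split $U=U_1+U_2$, where $U_1$ contains the frequencies $|\xi|\le m_{i+1}$. Then
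\[
\|U_2\|_{(m_{i+1})}\le Cm_{i+1}^{-s}\|U\|_{H^s}\le C\Gamma^{-s}m_i^{-r}=\frac C\Gamma\,m_{i+1}^{-r},
\]
with $C$ independent of $\Gamma$. Fix $\Gamma\ge2C$. The function $v=U_1+f_{i+1}-f_i$ has spectrum in the ball of radius $m_{i+1}$, and $\|v\|_2\le Cm_i^{-r}$. By \eqref{eq:onestep}, a network with at most $Cm_{i+1}^d/\log m_{i+1}$ neurons approximates $v$ within $\frac12m_{i+1}^{-r}$ in the norm $\|\cdot\|_{(m_{i+1})}$. We add this network to $g_i$ and obtain $g_{i+1}$.

The network $g_J$ has at most
\[
C\sum_{i=1}^J\frac{m_i^d}{\log m_i}\le C_1\frac{m_J^d}{\log m_J}
\]
neurons. Interpolation in \eqref{eq:ind}, together with $\|f-f_J\|_{H^j}\le Cm_J^{j-r}$, gives $\|f-g_J\|_{H^j(\Omega)}\le Cm_J^{j-r}$ for $j\le r$. For large $n$, choose the largest $J$ with $C_1m_J^d/\log m_J\le n$. Then $m_J^d\ge cn\log n$, and \eqref{eq:sob} follows. For bounded $n$, take $g=0$.

\smallskip
\emph{Step 3: moduli of smoothness.}
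Choose $h$ by (F2) with $t=(n\log n)^{-1/d}$. By the Poincar\'e inequality, there is a polynomial $Q$ of degree less than $r$ with $\|h-Q\|_{H^r}\le C|h|_{H^r}$. Approximate $Q$ with $n_1$ neurons by (F3), and $h-Q$ with $n-n_1$ neurons by \eqref{eq:sob}. This proves \eqref{eq:jackson}.
\end{proof}

\subsection{Uniform Convergence}

\begin{theorem}[Uniform Jackson Inequality]\label{thm:uniform}
Let $r\in\mathbb N$ and $0<\epsilon<1$. For $f\in C(\overline\Omega)$ and $n\ge n_0(d,r)$,
\begin{equation}
E_n(f;\cM)_\infty\le C(d,r,\epsilon)\,\omega_r\big(f,(n\log^{1-\epsilon}n)^{-1/d}\big)_\infty.
\end{equation}
\end{theorem}

\begin{proof}
Put $m^d=n\log^{1-\epsilon}n$. By the argument of Step 3 above, it suffices to show that $E_{2n}(f;\cM)_\infty\le Cm^{-r}$ when $\|f\|_{W^{r,\infty}(\Omega)}\le1$.

Extend $f$ to a function in $W^{r,\infty}(\R^d)$ supported in a fixed ball, and fix an integer $t\ge\max(r,d/\epsilon)$. A smooth frequency cutoff at $m$ gives a function $\tilde f$ with $\|f-\tilde f\|_\infty\le Cm^{-r}$ and $\|\tilde f\|_{H^t}\le Cm^{t-r}$. Apply \eqref{eq:sob} with smoothness $t$ and $j=d$. We obtain $g\in\Sigma_n(\cM)$ with
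\[
\|\tilde f-g\|_{H^d(\Omega)}\le C(n\log n)^{1-t/d}m^{t-r}=Cn(\log n)^{1-\epsilon t/d}m^{-r}\le Cnm^{-r}.
\]
Extend $\tilde f-g$ to a periodic function with comparable $H^d$ norm. By (F4) with $s=d$, a sum of $n$ terms $c\cos(w\cdot x+b)$ approximates it uniformly within $Cm^{-r}$. Each such term is the uniform limit on $\Omega$, as $\delta\to0$, of $cK(\delta w\cdot x)\cos(w\cdot x+b)\in\Sigma_1(\cM)$.
\end{proof}

\subsection{Optimality of the Convergence Rate}

\begin{theorem}[Lower Bound for All Holonomic Mixtures]\label{thm:lower}
Let $r,k\in\mathbb N$. There is $c=c(d,r,k)>0$ such that, for every $n\ge2$, some $f$ with $\|f\|_{W^{r,\infty}(\Omega)}\le1$ satisfies
\begin{equation}
E_n(f;\cH_k)_1\ge c\,(n\log n)^{-r/d}.
\end{equation}
\end{theorem}

\begin{proof}
The class $\cH_k$ contains the constants and is invariant under scalar multiplication and affine changes of variable. So every $g\in\Sigma_n(\cH_k)$ has the form
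\[
g(x)=\sum_{i=1}^n\sigma_i(\nu_i\cdot x),\qquad \sigma_i\in\cH_k,\quad|\nu_i|=1.
\]
We show that the moments of $g$ are rational functions of $O(n)$ variables, and then count their signs.

\smallskip
\emph{Step 1: a recurrence.}
Let $\sigma$ satisfy \eqref{eq:ode}. Put $\delta=(d-1)/2$ and
\[
\mu_l=\int_{-1}^1t^l\sigma(t)(1-t^2)^\delta\,dt.
\]
With $\mathcal L^*$ the formal adjoint of $\mathcal L$, define on $(-1,1)$ the operator
\[
\mathcal T=(1-t^2)^{-\delta}\circ\mathcal L^*\circ(1-t^2)^{\delta+k+1}=\sum_{i=0}^{3k+2}\sum_{j=0}^kc_{ij}\,t^i\frac{d^j}{dt^j}.
\]
It is nonzero. The function $t^l(1-t^2)_+^{\delta+k+1}$ is of class $C^k$ and has compact support, so we may test \eqref{eq:ode} against it. This gives $\int_{-1}^1\sigma\,\mathcal T(t^l)\,(1-t^2)^\delta\,dt=0$, that is,
\begin{equation}\label{eq:rec}
\sum_{h=-k}^{3k+2}\pi_h(l)\,\mu_{l+h}=0\quad(l\ge0),\qquad \pi_h(l)=\sum_{i-j=h}c_{ij}\,l(l-1)\cdots(l-j+1).
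\end{equation}
Terms with $l+h<0$ have coefficient zero. The polynomials $\pi_h$ have degree at most $k$ in $l$, are linear in $(c_{ij})$, and are not all zero. Let $h_0$ be the largest index with $\pi_{h_0}\not\equiv0$.

\smallskip
\emph{Step 2: rational formulas for the moments.}
Fix an integer $D\ge1$, and let
\[
\mathcal F=\{l\in\{0,\dots,D\}:\ l<h_0\ \text{ or }\ \pi_{h_0}(l-h_0)=0\}.
\]
This set has at most $4k+2$ elements. We call $(h_0,\mathcal F)$ the \emph{type} of $\sigma$. There are at most $(4k+3)(D+2)^{4k+2}$ types.

Collect the numbers $c_{ij}$ and the moments $\mu_l$, $l\in\mathcal F$, in a vector $z$, whose length is bounded in terms of $k$. Equation \eqref{eq:rec} expresses every other moment up to order $D$ through earlier ones. By induction,
\begin{equation}\label{eq:rational}
\mu_l=\frac{U_l(z)}{Q(z)}\quad(0\le l\le D),\qquad Q(z)=\prod_{l\le D,\ l\notin\mathcal F}\pi_{h_0}(l-h_0)\ne0.
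\end{equation}
Here $U_l$ and $Q$ are polynomials of degree at most $D+2$ that depend only on the type.

For every polynomial $P$ on $\R^d$ of degree at most $D$, we have
\begin{equation}\label{eq:ridge}
\int_\Omega P(x)\sigma(\nu\cdot x)\,dx=\sum_{l=0}^Da_{P,l}(\nu)\,\mu_l,
\end{equation}
where the $a_{P,l}$ are polynomials of degree at most $D$ independent of $\sigma$. It suffices to check this for $P(x)=(\eta\cdot x)^j$, since such powers span the polynomials. Write $x=t\nu+\sqrt{1-t^2}\,x'$ with $x'\in\Omega\cap\nu^\perp$. The Jacobian is $(1-t^2)^\delta$. The integral of $P$ in $x'$ is a linear combination, with coefficients depending only on $d$ and $j$, of the terms
\[
(t\,\eta\cdot\nu)^{j-2i}(1-t^2)^i\big(|\eta|^2-(\eta\cdot\nu)^2\big)^i,\qquad 0\le 2i\le j.
\]
This proves \eqref{eq:ridge}.

\smallskip
\emph{Step 3: counting signs.}
Let $P_1,\dots,P_m$ be polynomials of degree at most $D$. Define $\varepsilon(g)\in\{-1,1\}^m$ by setting $\varepsilon_j(g)=1$ exactly when $\int_\Omega P_jg>0$. Fix the types of $\sigma_1,\dots,\sigma_n$, and let $Q_i(z_i)$ be the denominators in \eqref{eq:rational}. Then
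\[
\prod_{i=1}^nQ_i(z_i)^2\int_\Omega P_jg\,dx
\]
has the same sign as the integral. By \eqref{eq:rational} and \eqref{eq:ridge}, it is a polynomial of degree at most $CnD$ in the $O(n)$ variables $(z_i,\nu_i)_{i\le n}$. We apply (F5) and sum over the types. For a constant $C_2=C_2(d,k)$ and $m\ge C_2n$, this gives
\begin{equation}\label{eq:count}
\#\{\varepsilon(g):g\in\Sigma_n(\cH_k)\}\le(2Dm)^{C_2n}.
\end{equation}

\smallskip
\emph{Step 4: choice of the target.}
Let $m=M^d$ with $M$ a large integer. Divide a fixed cube in $\Omega$ into $m$ equal cubes. On the $j$-th cube place a rescaled copy $\varphi_j$ of a fixed nonzero smooth bump with values in $[0,1]$. For a small $c_1=c_1(d,r)>0$, all the functions
\[
f_\varepsilon=c_1M^{-r}\sum_{j=1}^m\varepsilon_j\varphi_j,\qquad\varepsilon\in\{-1,1\}^m,
\]
lie in the unit ball of $W^{r,\infty}$. Each $\varphi_j$ has Lipschitz constant at most $CM$. By Jackson's theorem, there are polynomials $P_j$ of degree at most $D\le Cm^3$ with $|P_j-\varphi_j|\le m^{-2}$ on $\Omega$. For large $M$, it follows that
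\begin{equation}\label{eq:tests}
\sum_{j=1}^m|P_j|\le2\ \text{ on }\Omega,\qquad \varepsilon_j\int_\Omega P_jf_\varepsilon\,dx\ge\frac{cM^{-r}}m.
\end{equation}

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains a fraction at most $\exp(-m/8)$ of $\{-1,1\}^m$. By \eqref{eq:count}, there are at most $m^{Cn}$ vectors $\varepsilon(g)$. Take $M=\lceil(C_3n\log n)^{1/d}\rceil$, with $C_3$ so large that $m^{Cn}\exp(-m/8)<1$. Then some $\varepsilon$ differs from every $\varepsilon(g)$ in at least $m/4$ places. For this $\varepsilon$ and every $g\in\Sigma_n(\cH_k)$, \eqref{eq:tests} gives
\[
2\|f_\varepsilon-g\|_1\ge\sum_{j=1}^m\Big|\int_\Omega P_j(f_\varepsilon-g)\,dx\Big|\ge\frac c4M^{-r}.\qedhere
\]
\end{proof}

\section{Results}

Theorems \ref{thm:jackson} and \ref{thm:lower} determine the exact order of approximation. For every family with $\cM\subset\cA\subset\cH_k$, all $r,d\in\mathbb N$, and $1\le p\le2\le q\le\infty$,
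\begin{equation}
\sup_{\|f\|_{W^{r,q}(\Omega)}\le1}E_n(f;\cA)_p\asymp(n\log n)^{-r/d}.
\end{equation}
Thus the explicit family $\cM$, with $d+5$ parameters per neuron, is as efficient as the whole class $\cH_k$ for any fixed $k\ge7$. By \cite{DHM}, this order is out of reach of linear operators of rank $O(n)$ and of every method that selects $O(n)$ parameters continuously.

The lower bound also applies to a single activation $\sigma\in\cH_k$. If $\sigma$ is smooth and non-polynomial on some interval, Mhaskar's theorem and Theorem \ref{thm:lower} place the worst uniform error on the unit ball of $W^{r,\infty}$ between $c(n\log n)^{-r/d}$ and $Cn^{-r/d}$. The exponent $r/d$ is therefore exact, with unrestricted weights, for the error function, GELU and ELU. The same holds for fractional powers with a separate trainable exponent in each neuron.

\section{Conclusions}

Fractional and mixed activations do improve the Jackson rate of shallow networks. An envelope that decays like $|t|^{-1/2}$, mixed with a quadratic oscillation, lets $n$ neurons match a linear space of dimension $n\log n$. Among holonomic activations of bounded order and degree, no larger improvement exists.

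Two questions remain open. In the uniform norm, our bounds differ by an arbitrarily small power of $\log n$. In addition, the fractional logistic function of \cite{SantosSales} has infinitely many complex poles and is not holonomic, so Theorem \ref{thm:lower} does not cover it.

\section*{Symbols and Notation}

\begin{center}
\begin{tabular}{cl}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$\Omega$&Unit ball of $\R^d$\\
$K$&Fractional envelope $(1+t^2)^{-1/4}$\\
$\cM$, $\cH_k$&Mixed fractional family and holonomic class\\
$\Sigma_n(\cA)$&Networks with $n$ neurons and activations in $\cA$\\
$E_n(f;\cA)_p$&Error of best approximation in $L^p(\Omega)$\\
$\psi_{b,\gamma,\xi}$&Complex neuron $K(x-b)e(-\gamma x^2-\xi x)$\\
$u_\gamma$&The function $u(x)e(-\gamma x^2)$\\
$\|y\|_*$&Largest correlation of $y$ with a complex neuron\\
$[y]_R^2$&Largest time--frequency energy density at scale $R$\\
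\hline
\end{tabular}
\end{center}

\appendix

\section{Additional Details on the Activation Classes}\label{app:examples}

For every $\alpha>0$, the functions $t_+^\alpha$ and $|t|^\alpha$ satisfy $t\sigma'=\alpha\sigma$, so they all belong to $\cH_1$. The error function satisfies $\sigma''+2t\sigma'=0$, and the arctangent satisfies $((1+t^2)\sigma')'=0$. The second derivative of GELU is a multiple of $(2-t^2)\exp(-t^2/2)$, which solves a first-order equation with polynomial coefficients.

Suppose that a locally bounded function satisfies \eqref{eq:ode} away from finitely many points $t_i$. Then $\prod_i(t-t_i)^{k+1}\mathcal L$ annihilates it as a distribution. This covers ELU and splines with bounded degree and a bounded number of knots.

Finally, let $\sigma=K\cos P\in\cM$, and put $u=(1+t^2)^{1/4}\sigma=\cos P$. If $P$ is constant, then $u'=0$. Otherwise,
\[
P'u''-P''u'+(P')^3u=0.
\]
In either case, substituting for $u$ and multiplying by $(1+t^2)^{7/4}$ gives a nonzero equation for $\sigma$ of order at most $2$, with polynomial coefficients of degree at most $7$. Hence $\cM\subset\cH_7$.

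\section{Technical Proofs}

\subsection{Proof of the Fourth Moment Lemma}\label{app:fourth}

\begin{proof}
Let $V_gf(x,\zeta)=\int f(t)\overline{g(t-x)}e(-\zeta t)\,dt$. For Schwartz functions, integration in $\zeta$ and then in $x$ gives the classical identities (see \cite{Sussman})
\begin{equation}\label{eq:sussman}
\widehat{|V_gf|^2}(p,q)=V_ff(-q,p)\,\overline{V_gg(-q,p)},\qquad \|V_gf\|_2=\|f\|_2\|g\|_2.
\end{equation}
Put
\[
A=V_uu,\qquad M(\tau)=\iint_{[-\tau,\tau]^2}|A|^2,\qquad E=[u]_\rho^2\|u\|_2^2.
\]

\emph{Bounds for $M$.}
Fix a Schwartz function $G$ with $\|G\|_2=1$ and spectrum in $[-1,1]$. On a square $[a,a+\rho]\times[\eta,\eta+\rho]$ we have $V_Gu=V_G\Pi_{\eta,\rho}u$. By Plancherel's theorem, the integral of $|V_Gu|^2$ over this square is at most
\[
\int|G(t)|^2\int_{a+t}^{a+t+\rho}|\Pi_{\eta,\rho}u(x)|^2\,dx\,dt\le\rho^2[u]_\rho^2.
\]
Hence the function $H=|V_Gu|^2*\rho^{-2}\mathbf 1_{[0,\rho]^2}$ satisfies $\|H\|_2^2\le\|H\|_\infty\|H\|_1\le E$.

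Choose $0<c_0\le1/10$ such that $|V_GG|\ge1/2$ on $[-c_0,c_0]^2$, and set $\rho_0=1/c_0$. By \eqref{eq:sussman}, we have $|\hat H(p,q)|\ge\frac14|A(-q,p)|$ for $|p|,|q|\le c_0/\rho$. Thus
\begin{equation}\label{eq:M1}
M(c_0/\rho)\le16E.
\end{equation}
Next, choose a Schwartz function $Y\ge0$ on $\R^2$ with $Y\ge1$ on $[-1,1]^2$ and spectrum in $[-c_0,c_0]^2$. By \eqref{eq:sussman}, the function $|A|^2$ is its own Fourier transform up to a quarter turn. Parseval's identity gives
\[
M(\tau)\le\iint|A|^2\,Y(\cdot/\tau)\le C\tau^2M(c_0/\tau).
\]
Since $M$ is nondecreasing, \eqref{eq:M1} now yields
\begin{equation}\label{eq:M2}
M(\tau)\le C\max(\tau,\rho)^2E\qquad(\tau>0).
\end{equation}

\emph{Averaging in $\gamma$.}
The autocorrelation of $u_\gamma$ at $x$ has modulus $|A(x,2\gamma x)|$. Therefore
\begin{equation}\label{eq:auto}
\|\widehat{u_\gamma}\|_4^4=\int_{|x|\le3\ell}|A(x,2\gamma x)|^2\,dx.
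\end{equation}
The substitution $\zeta=2\gamma x$ shows that the range $\tau/4<|x|\le\tau/2$ contributes at most $2M(\tau)/\tau$ to the average of \eqref{eq:auto} over $\gamma$. We sum over $\tau=2^i/\ell$ with $4/\ell\le\tau\le12\ell$, using \eqref{eq:M1} for $\tau\le c_0/\rho$ and \eqref{eq:M2} otherwise. The range $|x|>1/\ell$ thus contributes at most $C(\ell+\rho^3)E\le C\ell E$.

It remains to treat $|x|\le1/\ell$. The function $\zeta\mapsto|A(x,\zeta)|^2$ has spectrum in $[-3\ell,3\ell]$, so it is reproduced by convolution with a Schwartz kernel at scale $1/\ell$. As $|2\gamma x|\le2/\ell$, this gives
\[
|A(x,2\gamma x)|^2\le C\ell\int|A(x,\zeta)|^2(1+\ell|\zeta|)^{-6}\,d\zeta.
\]
Integrate over $|x|\le1/\ell\le c_0/\rho$, and split the inner integral at $|\zeta|=c_0/\rho$. The result is at most
\[
C\ell\big(M(c_0/\rho)+(\rho/\ell)^6\|A\|_2^2\big)\le C\ell\big(E+\ell^{-4}\|u\|_2^4\big).\qedhere
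\]
\end{proof}

\subsection{Proof of the Frequency Control Lemma}\label{app:local}

\begin{proof}
Let $S$ be the supremum in the statement; we may assume that it is finite. Fix a smooth even function $\varphi\ge0$ with integral $1$ and support in $[-\frac1{20},\frac1{20}]$. Then $\hat\varphi\ge1/2$ on $[-3,3]$. Put $\varphi_N(t)=N\varphi(Nt)$ and $y_1=y*\varphi_N$. The function $y_1$ is smooth and supported in $[-2N,2N]$.

We first show that $\|y_1\|_*\le CS$. The norm $\|a\|_\diamond=\int|\hat a(\zeta)|(1+|\zeta|)^s\,d\zeta$ is submultiplicative. For $a\in C_c^\infty(\R)$, Fourier inversion gives
\begin{equation}\label{eq:diamond}
|\langle y,a\psi_{b,\gamma,\xi}\rangle|\le\|a\|_\diamond(1+|\xi|/N)^sS.
\end{equation}
We have
\begin{equation}\label{eq:mollify}
\int y_1\psi_{b,\gamma,\xi}\,dx=\int\varphi_N(t)H(t)e(-\xi t)\,dt,
\end{equation}
where
\[
H(t)=\big\langle y,\ x\mapsto K(x+t-b)\,e(-\gamma(x+t)^2-\xi x)\big\rangle.
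\]
Fix $\chi\in C_c^\infty(\R)$ equal to $1$ near $[-1,1]$. For $|t|\le1$ and $j\le s$, the derivative $H^{(j)}(t)$ is a linear combination, with bounded coefficients, of the terms $\langle y,a\psi_{b-t,\gamma,\xi+2\gamma t}\rangle$ with
\[
a(x)=\frac{K^{(i)}}K(x+t-b)\;x^l\chi(x/N),\qquad i,l\le j.
\]
The factor $x^l\chi(x/N)$ has $\diamond$-norm at most $CN^l$. For $i\ge1$, the rational function $K^{(i)}/K$ belongs to $H^{s+1}(\R)$, so its $\diamond$-norm is finite, and this norm is invariant under translation. By \eqref{eq:diamond},
\[
|H^{(j)}(t)|\le CN^j(1+|\xi|/N)^sS.
\]
This bounds \eqref{eq:mollify} by $CS$, directly if $|\xi|\le N$ and after $s$ integrations by parts otherwise.

Define $v_1$ by $\hat v_1(\xi)=\hat v(\xi)/\hat\varphi(\xi/N)$ on $[-N,N]$, and $\hat v_1=0$ elsewhere. Then $\|v_1\|_2\le2\|v\|_2$ and $\langle y,v\rangle=\int y_1v_1$. Put $\Theta(x)=\hat\varphi(x/N)$ and $y_2=y_1/\Theta$. On $[-2N,2N]$, the function $1/\Theta$ agrees with a dilate of a fixed function in $C_c^\infty$. Hence $\|y_2\|_*\le CS$ by \eqref{eq:inv}. The product $\Theta v_1$ has spectrum in $[-2N,2N]$, so
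\[
|\langle y,v\rangle|=\Big|\int(\Pi_{0,N}y_2)\,\Theta v_1\,dx\Big|\le N[y_2]_N\sum_{j\in\mathbb Z}\|\Theta v_1\|_{L^2(jN,(j+1)N)}\le CN[y_2]_N\|v\|_2,
\]
by the rapid decay of $\hat\varphi$. Finally, Theorem \ref{thm:corr} gives $[y_2]_N\le CS/\log N$.
\end{proof}

\end{document}
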